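\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\opt}{\phi_{OPT}}

\title{A Leave-One-Out Proof for Semi-supervised K-means++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $G$ of the $k$ optimal clusters come with randomly labeled examples,
semi-supervised {\tt k-means++} has expected cost at most $8(2+\log(k-G))$ times
the optimum, by a theorem of Yoder and Priebe. The standard proofs of such
bounds carry a specially designed quantity through every draw of the algorithm.
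We give a short, self-contained proof that instead leaves out one cluster at a
time and examines only the last draw. It needs no two-parameter induction, no
count of wasted draws, and no supermartingale.
\end{abstract}

\section{Introduction}

Given a finite set $\X\subset\mathbb{R}^d$, the k-means problem asks for a set
$C$ of $k$ centers minimizing
\[
\sum_{x\in\X}\min_{c\in C}\|x-c\|^2 .
\]
The usual heuristic is Lloyd's algorithm \cite{lloyd}, whose output depends on
its starting centers. Arthur and Vassilvitskii \cite{av} draw these one by one,
with probability proportional to the squared distance from the centers already
chosen. They show that this rule, {\tt k-means++}, is an
$8(2+\log k)$-approximation in expectation. When some data are labeled, Basu et
al.\ \cite{basu} start from the centroids of the labeled points. Yoder and Priebe
\cite{yp} combine the two ideas and prove that supervising $G$ classes replaces
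$\log k$ by $\log(k-G)$.

The difficulty in these theorems is to bound the cost of the clusters that never
receive a center. Arthur and Vassilvitskii use an induction on the number of such
clusters and the number of remaining draws, and Yoder and Priebe refer to that
induction for their key lemma. Dasgupta \cite{das} gives the simplest earlier
argument we know. He multiplies the number of wasted draws by the average cost of
an uncovered cluster. He then estimates the change in this product separately for
useful and wasted draws, and sums over the run. Makarychev et al.\ \cite{mrs}
lower the constant $8$ to $5$, and Bhattacharya et al.\ \cite{bers} and Shah
\cite{shah} adapt Dasgupta's argument to noisy sampling. For the unsupervised
algorithm, Kaplan and Naori \cite{kn} reach the constant $(3+\sqrt5)/2$, and Reddy
\cite{reddy} determines the exact ratio, which is $2\log k+O(1)$. Both refine
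Dasgupta's way of charging for wasted draws.

Our proof does not charge for wasted draws. We ask what happens if one cluster is
given its first center for free and the budget is reduced by one. If the cluster
was drawn before the last draw, nothing changes. If it was not, the last draw is
cancelled. Summed over all clusters, the effect can therefore be read off from
that one draw, and it is $O(\opt)$ in expectation. Among $j$ clusters, one must
then account for only $O(\opt/j)$, which gives the harmonic sum.

This comparison, Lemma~\ref{lem:loo}, is to our knowledge new. It is in the
spirit of backwards analysis \cite{seidel}, and controlling a set function
through the sum of its marginals is the device behind the potential of Hart and
Mas-Colell \cite{hm}. The notion of a covered cluster, the factors $2$ and $8$
for a single cluster, and the use of Cauchy--Schwarz on the cost of the drawn
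cluster all come from \cite{av}. Recording a cluster's cost at the moment it is
covered appears in \cite{mrs}. We prove everything that we use.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} recalls the
algorithm. Section~\ref{sec:theory} proves the bound, and
Section~\ref{sec:concl} compares the proof with its predecessors.

\section{Preliminaries}\label{sec:prelim}

Throughout, $|\X|\ge k$, logarithms are natural, and $H_m=\sum_{j=1}^m 1/j$.

\begin{definition}[Cost]
For a finite nonempty $C\subset\mathbb{R}^d$ and $A\subseteq\X$, put
$\phi(A;C)=\sum_{a\in A}\min_{c\in C}\|a-c\|^2$. When $C$ is the current set of
centers, write $D^2(x)=\phi(\{x\};C)$.
\end{definition}

\begin{definition}[Classes]
Fix an optimal partition of $\X$ into $k$ nonempty clusters, called classes. A
class $A$ has centroid $c(A)$ and optimal cost $\opt(A)=\phi(A;\{c(A)\})$. The
optimum of the k-means problem is $\opt(\X)=\sum_A\opt(A)$.
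\end{definition}

Expanding the squares about $c(A)$ gives, for every $z\in\mathbb{R}^d$,
\begin{equation}\label{eq:centroid}
\phi(A;\{z\})=\opt(A)+|A|\,\|z-c(A)\|^2 .
\end{equation}
Averaging over the points of $A$ then gives
\begin{equation}\label{eq:uniform}
\frac1{|A|}\sum_{x\in A}\phi(A;\{x\})=2\opt(A).
\end{equation}

\section{Semi-supervised K-means++ Algorithm}\label{sec:alg}

In the model of \cite{yp}, $G\ge1$ randomly chosen classes are supervised. In
each of them, a uniformly random subset of some positive size is labeled. We
condition once and for all on which classes these are and on the sizes. The
family $\U$ of unsupervised classes is then fixed, and it has $m=k-G$ members.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\X$, $k$, and the labeled subsets of $G$ classes}
\KwOut{the initial centers}
Let $C_0$ consist of the centroids of the $G$ labeled subsets.\;
\For{$t=1,\dots,m$}{
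Draw an unlabeled point $x_t$, choosing $x$ with probability proportional to
$\phi(\{x\};C_{t-1})$.\;
Set $C_t=C_{t-1}\cup\{x_t\}$.\;
}
\Return{$C_m$}
\caption{The seeding rule of Yoder and Priebe}
\label{alg:seed}
\end{algorithm}

If every unlabeled point has cost zero, let $x_t$ be any unlabeled point. Lloyd's
iterations never increase the cost, so it suffices to analyze
Algorithm~\ref{alg:seed}. We write $\phi_t(A)=\phi(A;C_t)$, which is
nonincreasing in $t$. The \emph{history before draw $t$} consists of the labeled
subsets and $x_1,\dots,x_{t-1}$.

\section{Theoretical Results}\label{sec:theory}

A class is \emph{covered} at time $t\ge0$ if it is supervised or contains one of
$x_1,\dots,x_t$. Let $K(A)$ be the value of $\phi_t(A)$ at the first time $A$ is
covered, with $K(A)=0$ if this never happens, and let $K=\sum_A K(A)$. At every
time, the covered classes together cost at most $K$. The proof has three steps:
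\begin{enumerate}
\item Bound $\E[K(A)]$ for a supervised class.
\item Bound $\E[K(A)]$ for an unsupervised class.
\item Bound the expected cost of the classes left uncovered by $H_m\E[K]$,
leaving out one class at a time.
\end{enumerate}

\begin{lemma}\label{lem:sup}
If $A$ is supervised, then $\E[K(A)]\le2\opt(A)$.
\end{lemma}

\begin{proof}
Let $L$ be the labeled subset of $A$. Its centroid lies in $C_0$ and
$z\mapsto\phi(A;\{z\})$ is convex, so
$K(A)\le|L|^{-1}\sum_{x\in L}\phi(A;\{x\})$. Each point of $A$ lies in $L$ with
probability $|L|/|A|$. Take expectations and apply \eqref{eq:uniform}.
\end{proof}

\begin{lemma}\label{lem:unsup}
If $A$ is unsupervised, then $\E[K(A)]\le8\opt(A)$.
\end{lemma}

\begin{proof}
Condition on $x_t$ being the first draw in $A$ and on the history before it. Put
$P=\phi_{t-1}(A)$ and $Q_x=\phi(A;\{x\})$, so that $K(A)\le\min(P,Q_{x_t})$. We
may assume $P>0$, and then $x_t=x\in A$ with probability $D^2(x)/P$. Summing
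$D^2(x)\le2D^2(y)+2\|x-y\|^2$ over $y\in A$ gives
$|A|D^2(x)\le2P+2Q_x\le4\max(P,Q_x)$. The conditional expectation of $K(A)$ is
therefore at most
\[
\sum_{x\in A}\frac{4\max(P,Q_x)\min(P,Q_x)}{|A|\,P}
=\frac4{|A|}\sum_{x\in A}Q_x=8\opt(A). \qedhere
\]
\end{proof}

For the third step, let $w_t(A)=\phi_t(A)$ if $A$ is uncovered at time $t$, and
$w_t(A)=0$ otherwise. This too is nonincreasing in $t$.

\begin{definition}[Residual cost]
Let $S\subseteq\U$. The first draw in each class of $\U\setminus S$ is
\emph{free} for $S$, and all other draws are \emph{counted}. Let $\tau(S)$ be the
time of the $|S|$-th counted draw, with $\tau(\emptyset)=0$, and put
\[
R(S)=\sum_{A\in S}w_{\tau(S)}(A).
\]
\end{definition}

At most $m-|S|$ of the $m$ draws are free, so $\tau(S)$ exists. All the variables
$R(S)$ refer to the same run of the algorithm. We have $R(\emptyset)=0$, and
$R(\U)$ is the final cost of the uncovered classes.

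\begin{lemma}\label{lem:loo}
For every nonempty $S\subseteq\U$,
\[
\sum_{A\in S}\E\big[R(S)-R(S\setminus\{A\})\big]\le\E[K].
\]
\end{lemma}

\begin{proof}
Put $t=\tau(S)$ and $w=w_{t-1}$. Let $V$ consist of the classes of $S$ that are
uncovered at time $t-1$, let $W=\sum_{A\in V}w(A)$, and let $Y$ be the value of
$w$ on the class of $x_t$. Since $x_t$ is counted, its class either lies in $V$
or was already covered, in which case $Y=0$. Hence $R(S)\le W-Y$.

Removing $A$ from $S$ makes the first draw in $A$ free and affects no other draw.
\begin{itemize}
\item If $A\notin V$, that draw precedes $x_t$, which becomes counted draw number
$|S|-1$. So $\tau(S\setminus\{A\})=t$, and $R(S\setminus\{A\})=R(S)$ because
$w_t(A)=0$.
\item If $A\in V$, the $|S|-1$ counted draws before $x_t$ remain counted. So
$\tau(S\setminus\{A\})\le t-1$, and $R(S\setminus\{A\})\ge W-w(A)$.
\end{itemize}
On every run, therefore,
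\begin{equation}\label{eq:path}
\sum_{A\in S}\big(R(S)-R(S\setminus\{A\})\big)
\le\sum_{A\in V}\big(w(A)-Y\big)=W-|V|\,Y .
\end{equation}

Let $B$ be the cost at time $t-1$ of the unlabeled points in the classes covered
by then. Condition on the value $t$ of $\tau(S)$ and on the history before draw
$t$. This fixes $V$, $w$ and $B$, and says of $x_t$ only that it is counted. If
$W>0$, then $x_t$ falls in $A\in V$ with conditional probability $w(A)/(W+B)$. By
Cauchy--Schwarz, the conditional expectation of $|V|\,Y$ is
\[
\frac{|V|\sum_{A\in V}w(A)^2}{W+B}\ge\frac{W^2}{W+B}\ge W-B .
\]
So the right side of \eqref{eq:path} has conditional expectation at most $B$,
which is also true if $W=0$. Since $B\le K$ on every run, the lemma follows.
\end{proof}

\begin{theorem}[Yoder and Priebe \cite{yp}]\label{thm:main}
For $1\le G<k$, the centers returned by Algorithm~\ref{alg:seed} satisfy
\[
\E[\phi(\X;C_m)]\le(1+H_{k-G})\,\E[K]\le8\opt(\X)\big(2+\log(k-G)\big).
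\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loo}, every nonempty $S\subseteq\U$ has a member $A$ with
\[
\E[R(S)]\le\E[R(S\setminus\{A\})]+\frac{\E[K]}{|S|}.
\]
Removing such members from $\U$ one after another gives $\E[R(\U)]\le H_m\E[K]$.
The first inequality follows because $\phi(\X;C_m)\le K+R(\U)$. The second
follows from Lemmas~\ref{lem:sup} and~\ref{lem:unsup} and $H_m\le1+\log m$.
\end{proof}

The final bound does not depend on which classes are supervised or on how many
points are labeled, so it also holds without our initial conditioning. For $G=k$,
Lemma~\ref{lem:sup} alone gives $2\opt(\X)$. Ordinary {\tt k-means++},
conditioned on the class of its uniform first center, is the case $G=1$ with one
labeled point. The theorem of \cite{av} is thus included.

Yoder and Priebe remark that their proof gives a finer estimate, which depends on
the number of labels. It too follows from the first inequality of
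Theorem~\ref{thm:main}. Suppose $g$ of the $n\ge2$ points of $A$ are labeled.
List them in random order as $s_1,\dots,s_g$, and translate so that $c(A)=0$.
Then $\E\|s_i\|^2=\opt(A)/n$, and
$\E\langle s_i,s_j\rangle=-\opt(A)/(n(n-1))$ for $i\ne j$ because the points of
$A$ sum to zero. Taking $z=g^{-1}\sum_i s_i$ in \eqref{eq:centroid} replaces the
$2$ of Lemma~\ref{lem:sup} by their factor $1+\frac{n-g}{g(n-1)}$.

\section{Conclusions}\label{sec:concl}

We have proved the bound of Yoder and Priebe in full, including the rule that
labeled points are never drawn, which enters only through the definition of $B$.
Lemmas~\ref{lem:sup} and~\ref{lem:unsup} are short forms of known estimates. The
simplification lies in the treatment of the uncovered classes.

The induction of \cite{av,yp} requires a formula that is valid for every number
of uncovered classes and remaining draws. The argument of \cite{das} requires a
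potential built from wasted draws, a proof that the average uncovered cost does
not rise in expectation after a useful draw, and a separate estimate for a wasted
one. Here the only auxiliary quantity is the uncovered cost itself, read at an
earlier time for fewer classes. Inequality \eqref{eq:path} is obtained by
counting, and only one expectation, that of $Y$, has to be computed.

We have not tried to improve the constant $8$. Lemma~\ref{lem:loo} uses nothing
about distances except that costs never increase, so any better bound on $\E[K]$,
such as the factor $5$ of \cite{mrs}, carries over directly. It would be
interesting to know whether leaving out one class also shortens the sharper
analyses of \cite{kn,reddy}.

\end{document}
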